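# LIMITS OF STATIONARY SOLUTION SETS OF PERTURBED EXTENDED TRUST REGION SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the stationary solutions of a quadratic function on a semialgebraic convex body, in particular those of an extended trust region subproblem (ETRS) satisfying Slater's condition. The objective is perturbed in its coefficients and the convex feasible set in the Hausdorff metric, so the number of linear inequalities may grow. If the gradient of the objective does not vanish on the boundary of the feasible set, we determine all limits of the perturbed stationary solution sets. They are exactly the closed sets of stationary solutions that meet every essential component, and a boundary component is essential exactly when an explicit cobordism attached to it is not a product. Each limit is obtained by subtracting a small multiple of the squared norm and adding finitely many almost redundant linear inequalities. Without the assumption on the gradient, we characterize the essential components, show that every nonisolated stationary solution can be destroyed, and give a necessary and sufficient condition for continuity of the stationary solution map under these perturbations.

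**Key words:** *extended trust region subproblem, stationary solution, lower semicontinuity, essential component, cobordism*

**Mathematics Subject Classification:** *90C20, 90C31, 49J53, 57R80*

## 1 Introduction

The *extended trust region subproblem* is

$$\min\ f(x):=\tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad x\in\mathbb R^n,\ \ x^TDx\le\alpha,\ \ Ax+b\le0,$$

where $Q$ is symmetric, $D$ is symmetric positive definite, $\alpha>0$ and $A$ has $m$ rows. Let $C$ be its feasible set. Under Slater's condition, its Karush–Kuhn–Tucker points, or *stationary solutions*, form the set

$$S(f,C)=\{x\in C:\ \langle\nabla f(x),z-x\rangle\ge0\ \ \forall z\in C\}.$$

After a small change of the data, all stationary solutions stay near $S(f,C)$. The harder question is which part of $S(f,C)$ they approach. The closest earlier work is the following.

(i) Lee, Tam and Yen [12, 13] treated linearly constrained problems and the trust region subproblem. Nghi and Tam [15] proved upper semicontinuity for ETRS and gave separate necessary and sufficient conditions for lower semicontinuity. Wang and Hu [19] studied continuous selections for a ball constraint.

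(ii) Essential components of fixed point sets go back to Kinoshita [9]. O'Neill [16] related them to the fixed point index, and Govindan and Wilson [4] proved a counterpart for games. For our problem the index does not decide the matter (Example 4.4).

(iii) For smooth unconstrained functions, neighbourhoods of an isolated critical point were studied by Gromoll and Meyer [5], and its Morse approximations by King [8]. The relation between functions without critical points and product cobordisms is classical [7, 14].

We perturb the coefficients of $f$ and let $C$ vary among compact convex sets. A closed set of stationary solutions is *essential* if every sufficiently close problem has a stationary solution near it. We prove the following for every semialgebraic convex body $C$.

- If $\nabla f\ne0$ on $\partial C$, the limits of perturbed stationary solution sets are exactly the closed subsets of $S(f,C)$ that meet all essential components. The minimal essential sets are exactly these components (Theorem 4.2). For an ETRS, every limit is attained by ETRSs with the same ellipsoid and additional linear inequalities.
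- For every quadratic $f$, the essential components have an exact topological description, and no proper closed subset of a component is essential (Theorem 5.1). This characterizes continuity of $S$ (Corollary 5.2).

We assume neither isolatedness nor linear independence, strict complementarity or a second-order condition. Under Slater's condition, the perturbations of [15], in which $m$ is fixed, are among ours. For them our continuity criterion is sufficient. We do not claim that it is necessary when $m$ is fixed.

The difficulty is that $f$ has finitely many coefficients and $\partial C$ can bend in only one direction. We reduce the problem to a function on a sphere. We then show that any modification of this function close enough to a component, however large its derivatives, can be damped and reproduced by linear cuts. The reduction is a Moreau envelope in the spirit of Toland [17]. We also use the regularization of Lasry and Lions [11] and logarithmic cutoffs as in [1]. Small truncations were used to create equilibria of convex solids in [18].

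Section 2 introduces the reduced function and the cobordism, and Section 3 constructs the cuts. Section 4 classifies the limits, and Section 5 treats continuity.

## 2 Preliminaries

Throughout, $f$ is quadratic and $C\subset\mathbb R^n$ is compact, convex and semialgebraic, with nonempty interior. We use curve selection, Puiseux expansions and the finiteness of the set of critical values of a semialgebraic $C^1$ function [2]. "Homogeneous" means positively homogeneous.

A *perturbation* is a sequence $(f_j,C_j)$ of quadratic functions and nonempty compact convex sets, with $f_j\to f$ coefficientwise and $C_j\to C$ in the Hausdorff metric. Passing to the limit in the defining inequality gives

$$x_j\in S(f_j,C_j),\ \ x_j\to x\quad\Longrightarrow\quad x\in S(f,C).\tag{2.1}$$

This does not require semialgebraicity. A closed set $\Sigma\subset S(f,C)$ is *essential* if, for every perturbation, each neighbourhood of $\Sigma$ meets $S(f_j,C_j)$ for all large $j$. A *limit set* is the Hausdorff limit of $S(f_j,C_j)$ along some perturbation.

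The set $S(f,C)$ has finitely many connected components. If $x(r)$ is a $C^1$ arc in it, then $\langle\nabla f(x(r_0)),x(r)\rangle$ is minimal at $r=r_0$, so $(f\circ x)'=0$. Hence $f$ is constant on each component.

Fix a component $Z$, with value $\gamma$. For $X=(x,x_0)\in\mathbb R^{n+1}$ put

$$K=\mathbb R_+(C\times\{1\}),\qquad F(X)=x^TQx+2x_0c^Tx-2\gamma x_0^2 .$$

The associated symmetric bilinear form satisfies

$$F\big((x,1),(z,1)\big)=\langle\nabla f(x),z-x\rangle+2(f(x)-\gamma).\tag{2.2}$$

Thus $x\in C$ is stationary with value $\gamma$ if and only if $X=(x,1)$ satisfies $F(X)=0$ and $F(X,\cdot)\ge0$ on $K$.

**Definition 2.1.** Let $Z\subset\partial C$. A *frame* for $Z$ is a vector $e\in\mathbb R^{n+1}$ with $F(e)=1$ such that

(a) $e\in\operatorname{int}K$, if $\nabla f$ has no zero on $Z$;

(b) $F(e,\cdot)\ge0$ on $K$, if $\nabla f$ has a zero on $Z$.

In case (a) a frame always exists, because $f$ initially increases along any segment from $Z$ to $\operatorname{int}C$.

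Given a frame, choose linear coordinates $(u,v,t)\in\mathbb R^{k+1}\times\mathbb R^{n-k-1}\times\mathbb R$ in which $e=(0,0,1)$ and

$$F=t^2+q(y),\qquad y=(u,v),\qquad q(y)=|v|^2-\langle Bu,u\rangle,\qquad B\succeq0.$$

Here $k+1$ is the number of nonpositive eigenvalues of $F$, and $0\le k\le n-1$. Fix $\rho>\|B\|$. For $p\in\mathbb R^{k+1}$ and small $s$ put

$$E_p(X)=\tfrac12F(X)+\tfrac\rho2|u-p|^2,\qquad G(p,s)=\min_{X\in K}\big(E_p(X)-sx_0^2\big).$$

We call $\varphi=G(\cdot,0)$ the *reduced function*. Let $\mathbb S$ be the unit sphere of $\mathbb R^{k+1}$, and let $\nabla_{\mathbb S}$ denote the tangential gradient.

**Lemma 2.2.** *There is $s_0>0$ such that the following hold for $|s|\le s_0$.*

(i) *The minimizer $X(p,s)$ is unique, Lipschitz on bounded sets and homogeneous of degree one in $p$. The function $G$ is $C^1$ and homogeneous of degree two in $p$, and*
$$\nabla_pG=\rho(p-u(p,s)),\qquad \partial_sG=-x_0(p,s)^2.$$

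(ii) *The map $\pi(x)=u(x,1)/|u(x,1)|$ is a bijection from $\{x\in S(f,C):f(x)=\gamma+s\}$ onto $\{p\in\mathbb S:\nabla_pG(p,s)=0\}$. Moreover, $X(\pi(x),s)$ is a positive multiple of $(x,1)$.*

(iii) *There are a compact neighbourhood $\Omega$ of $Z':=\pi(Z)$ in $\mathbb S$ and constants $\kappa,\Lambda>0$ such that, for $p\in\Omega$,*
$$x_0(p,s)\ge\kappa,\qquad|\nabla_pG(p,s)-\nabla\varphi(p)|\le\Lambda|G(p,s)-\varphi(p)|.\tag{2.3}$$

(iv) *With the same $u,\rho,s_0,\Omega,\kappa,\Lambda$, these statements hold for all data $(\tilde f,\tilde\gamma,\tilde C)$ sufficiently close to $(f,\gamma,C)$, where $\tilde C$ is compact and convex. The minimizers converge uniformly on $\mathbb S\times[-s_0,s_0]$ as the data converge.*

*Proof.* The functions being minimized are uniformly strongly convex for small $s$ and nearby data. This gives uniqueness, uniform Lipschitz bounds and convergence of the minimizers. The derivatives follow from the envelope formula.

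If $u(p,s)=p$, the penalty term has zero differential at $X(p,s)$. The optimality condition on $K$ is then the condition stated after (2.2), with $\gamma+s$ in place of $\gamma$. Conversely, by convexity, a nonzero $X\in K$ satisfying that condition is the minimizer for $p=u(X)$. This $p$ is nonzero because $X(0,s)=0$. This proves (ii).

On $Z'$ we have $x_0(p,0)>0$, which gives the first part of (2.3) after $s_0$ is decreased. Then $|G(p,s)-\varphi(p)|\ge\kappa^2|s|$, while the gradients differ by $O(|s|)$. These bounds are uniform for nearby data. □

By Euler's identity, $\nabla_pG=0$ implies $G=0$. Also, $\nabla_pG$ is tangent to $\mathbb S$ wherever $G=0$.

Let $d$ be the distance to the cone $\mathbb R_+Z'$, and put

$$H(p)=\max_{p'}\big(d(p')^2-2|p-p'|^2\big).$$

Since $d^2-|\cdot|^2$ is concave, the maximand is strongly concave. Hence $H$ has a Lipschitz gradient. It is semialgebraic and homogeneous of degree two, and $d^2\le H\le2d^2$.

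**Lemma 2.3.** *After shrinking $\Omega$,*
$$|\nabla_{\mathbb S}\varphi+\lambda\varphi\nabla_{\mathbb S}H|>\Lambda|\varphi|\quad\text{on }\Omega\setminus Z',\ \text{ for all }\lambda\ge0.\tag{2.4}$$

*Proof.* By Lemma 2.2(ii), we may assume that $\nabla\varphi\neq0$ on $\Omega\setminus Z'$. This settles the points where $\varphi=0$.

Suppose that points with $\varphi\ne0$ violating (2.4) accumulate at $Z'$. Curve selection gives a semialgebraic arc $p(r)$ of such points tending to some $p(0)\in Z'$. Parametrize it by $r=|p(r)-p(0)|$, so that $|p'(r)|\to1$. Along the arc, $|\varphi|$ and $H$ are positive and tend to zero. Hence $H'>0$ for small $r$, and $(\log|\varphi|)'\to+\infty$. But

$$\varphi^{-1}\langle\nabla_{\mathbb S}\varphi+\lambda\varphi\nabla_{\mathbb S}H,\,p'\rangle=(\log|\varphi|)'+\lambda H',$$

and the left side is bounded for the violating values of $\lambda$. This is a contradiction. □

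Choose $\epsilon>0$ so small that $\{p\in\mathbb S:H\le\epsilon\}\subset\operatorname{int}\Omega$. Require also that all values in $(0,\epsilon]$ are regular for $H$, both on $\mathbb S$ and on the hypersurface $\{\varphi=0\}\cap\operatorname{int}\Omega\setminus Z'$. Then choose $\beta>0$ such that $\varphi$ restricted to $\mathbb S\cap\{H=\epsilon\}$ has no critical value in $[-\beta,\beta]$. The *block* of $Z$ is

$$M=\{p\in\mathbb S:\ H(p)\le\epsilon,\ |\varphi(p)|\le\beta\},\qquad M_\pm=M\cap\{\varphi=\pm\beta\}.$$

It is a $k$-dimensional cobordism from $M_-$ to $M_+$, whose side $M\cap\{H=\epsilon\}$ is a product. We say that the block *is a product* if there is a diffeomorphism $M\to M_-\times[-\beta,\beta]$ whose last coordinate equals $\varphi$ near $\partial M$. For $k=0$ the block is a point and is not a product. As usual, we pass between $C^1$ and smooth objects by approximation.

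**Lemma 2.4.** *The block is a product if and only if, for every open neighbourhood $W\subset\Omega$ of $Z'$, there is a $C^1$ function on $\mathbb S$ that equals $\varphi$ outside a compact subset of $W$ and has no critical point in $W$.*

*Proof. Necessity:* For $0<\epsilon'<\epsilon$ and small $\beta$, the map $(H,\varphi)$ is a proper submersion over $[\epsilon',\epsilon]\times[-\beta,\beta]$. Also, $\varphi$ has no critical point on $M\setminus Z'$ or on the side. By Ehresmann's theorem, blocks with different $(\epsilon,\beta)$ differ only by product collars. So there is a product block inside $W$. On it, replace $\varphi$ by the last coordinate.

*Sufficiency:* Take $W=\operatorname{int}M$. The modified function has no interior extremum, so it maps $M$ to $[-\beta,\beta]$ and takes the end values only on $M_\pm$. It is a submersion on $M$ and on the side, and Ehresmann's theorem applies. □

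## 3 Perturbations with Prescribed Stationary Solutions

This section builds convex sets with a prescribed reduced function. Fix a component with a frame.

A quadratic form $\tilde F$ close to $F$ corresponds to a pair $(\tilde f,\tilde\gamma)$ close to $(f,\gamma)$. Completing the square gives $\tilde F=\tilde t^{\,2}+\tilde q(y)$, where $\tilde t$ is a linear form close to $t$ and $\tilde q(y)=\min_t\tilde F(y,t)$. Put

$$\tilde R(y,p)=\tfrac12\tilde q(y)+\tfrac\rho2|u-p|^2,$$

and write $R$ when $\tilde F=F$.

A *field* consists of a $C^1$ function $\psi$ on $\mathbb R^{k+1}$ and a continuous map $p\mapsto y_p=(u_p,v_p)$, homogeneous of degrees two and one, with $u_p=p-\nabla\psi(p)/\rho$. The *original field* $(\varphi,y^1)$ is given by the $y$-coordinates of $X(p,0)$. A field is *$\tilde F$-admissible* if its defect

$$\mathcal D(p,p')=\psi(p')-\psi(p)-\langle\nabla\psi(p),p'-p\rangle-\tilde R(y_{p'}-y_p,\,p'-p)$$

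is nonnegative for all $p,p'$.

Put $g_p=\psi(p)-\tilde R(y_p,p)$ and $\xi_p=-\nabla_y\tilde R(y_p,p)$. The partial gradient of $\tilde R$ in $p$ at $(y_p,p)$ equals $\nabla\psi(p)$. Therefore Euler's identity and Taylor's formula for $\tilde R$ give

$$\langle\xi_p,y_p\rangle=2g_p,\qquad\mathcal D(p,p')=g_p+g_{p'}-\langle\xi_p,y_{p'}\rangle.\tag{3.1}$$

Where $g_p>0$, define a point $X_p$ and a linear functional $\nu_p$ by

$$y(X_p)=y_p,\quad\tilde t(X_p)=\sqrt{2g_p},\qquad\nu_p(X)=\sqrt{2g_p}\;\tilde t(X)-\langle\xi_p,y(X)\rangle.\tag{3.2}$$

**Lemma 3.1.** (i) *The original field is $F$-admissible.*

(ii) *Let $(\psi,y)$ be $\tilde F$-admissible, with $g_p>0$ on $\Omega$. Then $\nu_p(X_{p'})\ge0$ for $p,p'\in\Omega$. Suppose that $\tilde C$ is compact and convex, and that its cone $\tilde K$ satisfies*
$$X_p\in\tilde K,\qquad\nu_p\ge0\ \text{ on }\tilde K\qquad(p\in\Omega).\tag{3.3}$$
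*Then the reduced function of $(\tilde f,\tilde\gamma,\tilde C)$ equals $\psi$ on $\Omega$, with minimizer $X_p$.*

*Proof.* (i) Let $t_p$ be the $t$-coordinate of $X(p,0)$, so that $g_p=t_p^2/2$. Optimality on $K$ gives $t_pt_{p'}\ge\langle\xi_p,y^1_{p'}\rangle$. By (3.1), $\mathcal D(p,p')\ge(t_p-t_{p'})^2/2$.

(ii) Apply $\mathcal D(p,\lambda p')\ge0$ with $\lambda=\sqrt{g_p/g_{p'}}$. This gives $2\sqrt{g_pg_{p'}}\ge\langle\xi_p,y_{p'}\rangle$, which is the first assertion.

The functional $\nu_p$ is the differential at $X_p$ of the strongly convex function $\frac12\tilde t^{\,2}+\tilde R(y,p)$, and $\nu_p(X_p)=0$. By (3.3), $X_p$ minimizes this function on $\tilde K$. The minimum is $g_p+\tilde R(y_p,p)=\psi(p)$. □

We also need a field with $\psi=0$. On $\mathbb R_+Z'$ we have $\varphi=0$ and $u^1_p=p$, so Lemma 3.1(i) reads

$$|v^1_{p'}-v^1_p|\le|B^{1/2}(p'-p)|.$$

By Kirszbraun's theorem [10], $v^1|_{\mathbb R_+Z'}$ extends to $\mathbb R^{k+1}$ with the same inequality. These extensions form a convex set that is compact for locally uniform convergence. The commuting linear maps $v\mapsto(p\mapsto v_{\lambda p}/\lambda)$, $\lambda>0$, preserve this set. The Markov–Kakutani theorem [3] therefore gives a homogeneous extension $v^0$. With $y^0_p=(p,v^0_p)$, the field $(0,y^0)$ is Lipschitz and $F$-admissible.

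Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,-2]$ and $\chi=1$ on $[-1,\infty)$. For $\varepsilon,\eta\in(0,1)$ put

$$a(p)=(1-\varepsilon)\,\chi\big(\eta\log(H(p)/|p|^2)\big),$$

with $a=0$ on $\mathbb R_+Z'$.

**Lemma 3.2.** *Let $q-\tilde q$ be positive definite, fix $\varepsilon$, and let $\eta$ be sufficiently small. Let $\theta$ be any function that is homogeneous of degree two and has a Lipschitz gradient. Then, for all sufficiently small $\sigma>0$, the field given by*
$$\psi=a\varphi+\sigma\theta,\qquad v=av^1+(1-a)v^0$$
*is $\tilde F$-admissible. On $\mathbb S$ it differs from the original field by $O(\varepsilon+\eta)+O_\theta(\sigma)$.*

The bound on $\eta$ does not depend on $\theta$. This will let us choose $\theta$ after $a$.

*Proof.* Fix $p\ne p'$, put $r=|p'-p|$, and let $\Delta$ denote increments from $p$ to $p'$.

First replace $a$ by a constant $a_0\in[0,1-\varepsilon]$ and take $\sigma=0$. Then $y=a_0y^1+(1-a_0)y^0$. Both fields are $F$-admissible and $R$ is quadratic, so the defect with respect to $\tilde F$ is at least

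$$a_0(1-a_0)R(\Delta y^1-\Delta y^0,0)+\tfrac12(q-\tilde q)(\Delta y).$$

The form $R(\cdot,0)$ is positive definite. Moreover, $a_0(1-a_0)\ge\varepsilon a_0^2$ and

$$r\le|\Delta y^0|\le|\Delta y|+a_0|\Delta y^1-\Delta y^0|.$$

Hence the defect is at least $\mu r^2$, where $\mu>0$ does not depend on $a_0,p,p'$ or $\eta$.

We now compare $a$ with a suitable constant. We have $|\varphi|=O(d^2)$ and $|\nabla\varphi|+|y^1-y^0|+|\nabla H|=O(d)$. Since $d(p)\le|p|$, we also have $|\nabla a|=O(\eta/d)$, and $\nabla a$ has local Lipschitz constant $O(\eta/d^2)$. Put

$$e_1=(a-a_0)\varphi,\qquad e_2=(a-a_0)(v^1-v^0).$$

*Case 1: $d(p)\ge2r$.* Take $a_0=a(p)$. On the segment $[p,p']$ we have $d\ge r$, so $|a-a_0|=O(\eta)$. By the product rule, $\nabla e_1$ and $e_2$ have Lipschitz constant $O(\eta)$ along the segment.

*Case 2: $d(p)<2r$.* Put $\ell=\max(|p|,|p'|)$ and $a_0=(1-\varepsilon)\chi(2\eta\log(r/\ell))$. Let $z\in\{p,p'\}$ with $d=d(z)>0$. Then $d\le3r$ and $\log(\ell/|z|)\le r/|z|\le r/d$. Therefore

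$$d\,|a(z)-a_0|=O(\eta)\,\big(d+d|\log(d/r)|+r\big)=O(\eta r).$$

At both endpoints this gives $|e_1|=O(\eta r^2)$ and $|\nabla e_1|+|e_2|=O(\eta r)$. If $d(z)=0$, these quantities vanish at $z$.

In both cases, passing from $a_0$ to $a$ changes the Taylor remainder of $\psi$ by $O(\eta r^2)$ and changes $\Delta y$ by $O(\eta r)$. The term $\sigma\theta$ changes them by $O_\theta(\sigma r^2)$ and $O_\theta(\sigma r)$. Since $|\Delta y|=O(r)$,

$$\mathcal D(p,p')\ge\big(\mu-O(\eta)-O_\theta(\sigma)\big)r^2\ge0.$$

For the last assertion, note that $\psi-\varphi=(a-1)\varphi+\sigma\theta$ and

$$y-y^1=(1-a)(y^0-y^1)-\rho^{-1}(\varphi\nabla a+\sigma\nabla\theta,\,0).$$

On $\mathbb S$ we have $d\le\exp(-1/(2\eta))$ wherever $a\ne1-\varepsilon$, and the bound follows. □

**Proposition 3.3.** *Let $q-\tilde q$ be positive definite, let $O\subset\mathbb S$ be open, and let $T\subset O\cap Z'$ be finite. Suppose that $O$ meets $Z'$ or that the block is a product. Then there are $\tilde F$-admissible fields $(\psi,y)$, arbitrarily close to the original field uniformly on $\mathbb S$, such that*
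$$|\nabla\psi|>\Lambda|\psi|\ \text{ on }\Omega\setminus O,\qquad\nabla\psi=0\ \text{ on }T.\tag{3.4}$$

*Proof.* Fix small $\varepsilon,\eta$ as in Lemma 3.2. Choose a connected open neighbourhood $W$ of $Z'$ whose closure lies in the interior of $\Omega\cap\{a=0\}$.

There is a $C^1$ function $\varphi_1$ on $\mathbb S$, equal to $\varphi$ outside a compact subset of $W$, with no critical point in $\overline W\setminus O$. For a product block this is Lemma 2.4. Suppose instead that $O$ meets $Z'$. If $k=0$, take $\varphi_1=\varphi$. If $k\ge1$, use a cutoff to replace $\varphi$ near $Z'$ by a $C^1$-close Morse function, which leaves finitely many critical points in $W$. Move them into $O\cap W$ by a compactly supported diffeomorphism of the connected manifold $W$.

By approximation, we may assume that $\varphi_1-\varphi$ is smooth. After multiplying by a cutoff that equals one outside a compact subset of $O\cap W$, we also have $\varphi_1=0$ near $T$. The function $\varphi_1$ has a Lipschitz gradient.

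Choose $N>0$ with $N|\nabla_{\mathbb S}\varphi_1|\ge\Lambda$ on $\overline W\setminus O$. Apply Lemma 3.2 to the homogeneous extension of $\theta=\sinh(N\varphi_1)$. Then $\psi$ vanishes near $T$. On $W\setminus O$,

$$|\nabla_{\mathbb S}\psi|\ge\sigma\Lambda\cosh(N\varphi_1)>\Lambda|\psi|.$$

On $\Omega\setminus W$ put $w=a+\sigma N\cosh(N\varphi)>0$. There $|\psi|\le w|\varphi|$ and

$$\nabla_{\mathbb S}\psi=w\,(\nabla_{\mathbb S}\varphi+\lambda\varphi\nabla_{\mathbb S}H)$$

with $\lambda\ge0$, because $a$ is a nondecreasing function of $H$ on $\mathbb S$. Now (2.4) gives (3.4). □

**Remark 3.4.** Fix a neighbourhood $V$ of $Z$ with $\pi(V)\subset\operatorname{int}\Omega$ and $|f-\gamma|\le s_0/2$ on $V$. Suppose that (3.3) and (3.4) hold and that $(\tilde f,\tilde\gamma,\tilde C)$ is close enough to $(f,\gamma,C)$. If $x\in S(\tilde f,\tilde C)\cap V$, then Lemmas 2.2 and 3.1 give $|\nabla\psi|\le\Lambda|\psi|$ at $\pi(x)$. Hence $\pi(x)\in O$. Conversely, for $p\in T$, the point $X_p$ is a positive multiple of $(x_p,1)$ with $x_p\in S(\tilde f,\tilde C)$.

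## 4 Limits of the Stationary Solution Sets

We begin with the obstruction to removing a component.

**Lemma 4.1.** *If $Z$ has a frame and is not essential, then its block is a product.*

*Proof.* Take a perturbation with no stationary solutions in an open neighbourhood $V$ of $Z$. Let $G_j$ be the corresponding functions, formed with the same $\gamma$. Let $W\subset\Omega$ be a small open neighbourhood of $Z'$.

Since $\partial_sG\le-\kappa^2$, the equation $G(p,s)=0$ defines a $C^1$ function $s=h(p)$ on $\overline W$. For large $j$, the equations $G_j=0$ define functions $h_j$ converging to $h$ in $C^1(\overline W)$. If $W$ is small and $j$ is large, a critical point of $h_j$ would give a stationary solution in $V$, by Lemma 2.2(ii). So $h_j$ has none.

It remains to join $h$ to $\varphi$. Integrating $\partial_sG$ shows that $\varphi-\kappa^2h$ is a nonnegative multiple of $\varphi$ at each point. By (2.3),

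$$|x_0^2\nabla_{\mathbb S}h-\nabla_{\mathbb S}\varphi|\le\Lambda|\varphi|,\qquad x_0=x_0(p,h(p)).$$

Let $a$ be a smooth nondecreasing function of $H$, equal to zero near $Z'$ and to one outside a compact subset of $W$. Put

$$\psi=a\varphi+\kappa^2(1-a)h,\qquad w=a+\kappa^2(1-a)/x_0^2.$$

Then $\nabla_{\mathbb S}\psi$ differs from $w(\nabla_{\mathbb S}\varphi+\lambda\varphi\nabla_{\mathbb S}H)$, for some $\lambda\ge0$, by at most $w\Lambda|\varphi|$. By (2.4), $\psi$ has no critical point in $W\setminus Z'$.

Let $\zeta$ be a cutoff supported in the interior of $\{a=0\}$ and equal to one near $Z'$. For large $j$, the function $\psi+\kappa^2\zeta(h_j-h)$ has no critical point in $W$. Lemma 2.4 applies. □

We now assume that

$$\nabla f(x)\ne0\quad\text{for all }x\in\partial C.\tag{A}$$

If there is an interior stationary solution, then $Q$ is nonsingular, since otherwise a line of zeros of $\nabla f$ would reach $\partial C$. Such a solution is therefore unique, isolated and essential. All other components lie in $\partial C$ and have frames.

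**Theorem 4.2.** *Let $f$ be quadratic, let $C$ be a semialgebraic convex body, and assume* (A).

(i) *A component in $\partial C$ is essential if and only if its block is not a product.*

(ii) *For a closed set $\Sigma\subset\mathbb R^n$, the following are equivalent:*

- (a) *$\Sigma$ is a limit set;*
- (b) *$\Sigma\subset S(f,C)$ and $\Sigma$ meets every essential component;*
- (c) *there are $\delta_j\downarrow0$ and polyhedra $P_j$ such that, in the Hausdorff metric,*
$$C\cap P_j\to C,\qquad S\big(f-\tfrac{\delta_j}2|x|^2,\ C\cap P_j\big)\to\Sigma.$$

(iii) *A closed subset of $S(f,C)$ is essential if and only if it contains an essential component.*

*Proof.* Call a component *rigid* if it is the interior solution or if its block is not a product. Rigid components are essential by Lemma 4.1. We prove that every closed $\Sigma\subset S(f,C)$ meeting all rigid components satisfies (c).

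List the boundary components as $Z_1,\dots,Z_l$, with values $\gamma_1\le\dots\le\gamma_l$. Objects attached to $Z_i$ carry the index $i$.

*Step 1: ordering the components.* We claim that

$$\langle\nabla f(x),x'-x\rangle>0\qquad(x\in Z_i,\ x'\in Z_j,\ i<j).\tag{4.1}$$

Otherwise this product is zero, and

$$0\le f(x')-f(x)=\tfrac12\langle\nabla f(x)+\nabla f(x'),x'-x\rangle\le0.$$

Then both gradients are orthogonal to $x'-x$. Since $\nabla f$ is affine, the whole segment $[x,x']$ is stationary. This is impossible for distinct components.

*Step 2: choosing the objective.* Put $\tilde f=f-\frac\delta2|x|^2$ and $\tilde\gamma_i=\gamma_i+\tau_i$, so that

$$\tilde F_i=F_i-\delta|x|^2-2\tau_ix_0^2.$$

If $\delta,\tau_i>0$, then $q_i-\tilde q_i$ is positive definite.

For $p\in Z_i'$, the functional $F_i(X_i(p,0),\cdot)$ is nonzero and nonnegative on $K$. Its value at $e_i\in\operatorname{int}K$ is the $t$-coordinate of $X_i(p,0)$, which is therefore positive. Shrink $\Omega_i$ so that this coordinate is positive throughout $\Omega_i$.

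Let $X^*_{i,p}$ and $\nu^*_{i,p}$ be given by (3.2) for the original field and the form $\tilde F_i$. They depend continuously on $(p,\tau_i,\delta)$. At $\tau_i=\delta=0$ they are $X_i(p,0)$ and the differential of $E_{i,p}$ there, which is nonzero and nonnegative on $K$. We arrange that

$$X^*_{i,p}\in\operatorname{int}K,\qquad\nu^*_{i,p}(X^*_{j,p'})>0\qquad(p\in\Omega_i,\ p'\in\Omega_j,\ j\ne i).\tag{4.2}$$

The points $X^*_{i,p}$ and $X_i(p,0)$ have the same $y$-coordinates. For small parameters, both have positive $t$-coordinate. If $\tau_i>0$ and $\delta\ge0$, then

$$F_i(X^*_{i,p})>\tilde F_i(X^*_{i,p})=F_i(X_i(p,0)).$$

So $X^*_{i,p}-X_i(p,0)$ is a positive multiple of $e_i$. This gives the first condition in (4.2).

By (4.1) and (2.2), the second condition holds for $i<j$ and all small parameters, after the sets $\Omega_i$ are shrunk. For $i>j$, first take $\delta=0$ and choose $\tau_1,\dots,\tau_l>0$ successively. When $\tau_i$ is chosen, the points $X^*_{j,p'}$ with $j<i$ form a fixed compact subset of $\operatorname{int}K$. So every sufficiently small $\tau_i$ works. Finally, choose $\delta>0$ small enough to preserve (4.2). All these parameters can be arbitrarily small.

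*Step 3: choosing the cuts.* Fix $r>0$. The map $\pi_i$ is continuous near $Z_i$ and injective on $Z_i$. Hence there are a neighbourhood $V_i$ as in Remark 3.4 and an open set $O_i\supset\pi_i(\Sigma\cap Z_i)$ such that

$$x\in V_i,\ \ \pi_i(x)\in O_i\quad\Longrightarrow\quad\operatorname{dist}(x,\Sigma)<r.$$

If $\Sigma\cap Z_i=\emptyset$, take $O_i=\emptyset$; the block of $Z_i$ is then a product. Let $T_i$ be the image under $\pi_i$ of a finite $r$-net of $\Sigma\cap Z_i$.

Apply Proposition 3.3 to each component. Take the fields so close to the original ones that their points $X_{i,p}$ and functionals $\nu_{i,p}$ are defined and still satisfy (4.2). Put

$$\tilde C=\{x\in C:\ \nu_{i,p}(x,1)\ge0\ \text{ for all }i\text{ and all }p\in\Omega_i\}.$$

By (4.2) and Lemma 3.1(ii), condition (3.3) holds for every $i$.

As the parameters and the errors in the fields tend to zero, the $\nu_{i,p}$ converge uniformly to a compact family of nonzero functionals that are nonnegative on $K$. So $\tilde C$ eventually contains any given compact subset of $\operatorname{int}C$, and $\tilde C\to C$.

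By (2.1), every point of $S(\tilde f,\tilde C)$ then lies in some $V_i$ or near the interior solution. The interior solution, if there is one, belongs to $\Sigma$ and persists. By Remark 3.4, $S(\tilde f,\tilde C)$ lies in the open $r$-neighbourhood of $\Sigma$. It also contains a point $x_p$ within $r$ of each point of the chosen nets. In particular, $\Sigma$ is nonempty.

*Step 4: finitely many cuts.* Keep a sufficiently dense finite family of the cuts, including those with $p\in T_i$. The resulting set is arbitrarily close to $\tilde C$. By (2.1), applied to $(\tilde f,\tilde C)$, its stationary solutions remain within $r$ of $\Sigma$.

For $p\in T_i$ we have $u_p=p$, so the corresponding cut is $\langle\nabla\tilde f(x_p),x-x_p\rangle\ge0$. Hence $x_p$ remains stationary, as does the perturbed interior solution. Letting $r\to0$ proves (c).

*Conclusion.* If $Z$ is not rigid, take $\Sigma=S(f,C)\setminus Z$. This shows that $Z$ is not essential, and proves (i) and (b)⇒(c). The implications (c)⇒(a)⇒(b) follow from the definitions and (2.1).

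For (iii), suppose that a closed set contains no essential component. Choose one point outside it in each essential component. These points form a limit set, so the given set is not essential. The converse is immediate. □

In particular, whether the block is a product does not depend on the choices in Section 2. In most dimensions it is determined by algebraic topology.

**Corollary 4.3.** *Assume* (A), *and let $Z\subset\partial C$ be a component whose block has dimension $k$.*

(i) *If $k\le3$, in particular if $n\le4$, then $Z$ is not essential if and only if both inclusions $M_\pm\subset M$ are homotopy equivalences.*

(ii) *If $k\ge6$, then $Z$ is not essential if and only if both inclusions are homotopy equivalences and the Whitehead torsion of $(M,M_-)$ vanishes.*

*Proof.* These are the conditions for a cobordism with product side to be a product. For $k\ge6$ this is the relative s-cobordism theorem [7, 14]. For $k\le2$ it follows from the classification of curves and surfaces. For $k=3$ see [6, Chapter 10], noting that $M\subset\mathbb S^3$ contains no fake cell. □

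**Example 4.4.** Let $f=-\frac12(x_1^2+x_2^2)-x_3^2$ on the unit ball of $\mathbb R^3$. The components are the origin, the two poles and the equator. The origin is interior and the poles are strict local minimizers, so these three points are essential.

For the equator take $e=(0,1)$ and $u=x$. Then

$$\varphi(p)=-\frac{\rho\,p_3^2}{2(\rho-1)}.$$

The block is an annulus with $M_+=\emptyset$. So the equator is essential, although its Poincaré–Hopf index is zero. The limit sets consist of the three points together with any nonempty closed subset of the equator, such as one point or a Cantor set.

The next example shows that torsion cannot be omitted for general semialgebraic convex bodies.

**Example 4.5.** Let $N\subset\mathbb S^6$ bound a smooth regular neighbourhood of a 2-complex with fundamental group $\mathbb Z/5$. Then $\pi_1N=\mathbb Z/5$, and there is an h-cobordism $L$ on $N$ with nonzero torsion [14]. It is invertible, so it embeds in a collar of $N$. After a small isotopy, the closures of its two complementary regions are $\{P_\pm\ge0\}$, where $P_\pm$ are polynomials with regular value zero on the sphere.

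Extend $\psi=\max(P_+,0)^2-\max(P_-,0)^2$ homogeneously with degree two. For small $\sigma>0$ put

$$w(x)=\max_p\big(\sigma\psi(p)-|x-p|^2\big),\qquad C=\{x\in\mathbb R^7:\ |x|^2+2w(x)\le1\}.$$

The gradient of $w$ has Lipschitz constant $O(\sigma)$, so $C$ is a semialgebraic convex body. Take $f=-\frac12|x|^2$, $\gamma=-\frac12$, $e=(0,1)$ and $\rho=2$. Biconjugation gives

$$\varphi(p)=\min_x\big(w(x)+|x-p|^2\big)=\sigma\psi(p).$$

Thus $L=Z'$ for a component $Z$, and its block is $L$ with collars. This component is essential, although its block deformation retracts onto each of $M_-$ and $M_+$.

**Remark 4.6.** Assumption (A) cannot be dropped from Theorem 4.2(ii). If $f=0$, then $S(f,C)=C$. A pair of interior points is not a limit set, because the segment between two interior stationary solutions of a quadratic function is stationary.

## 5 Continuity of the Stationary Solution Map

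For a single component, assumption (A) is not needed.

**Theorem 5.1.** *Let $f$ be quadratic, let $C$ be a semialgebraic convex body, and let $Z$ be a component of $S(f,C)$.*

(i) *$Z$ is essential if and only if either $Z$ meets $\operatorname{int}C$, or $Z$ has a frame and its block is not a product.*

(ii) *No proper closed subset of $Z$ is essential.*

*Proof.* Suppose first that $\nabla f$ has no zero on $Z$. Use Lemma 4.1, and apply Steps 2 and 3 above to $Z$ alone, with $\Sigma$ empty or a single point of $Z$. This controls the stationary solutions near $Z$, which is all that is required.

Otherwise, translate so that $0\in Z$ and $f=\frac12x^TQx$. Put $f_\delta=f+\frac\delta2|x|^2$. We claim that there is a neighbourhood $V$ of $Z$ with

$$S(f_\delta,C)\cap\overline V=\{0\}\quad\text{for all small }\delta>0.\tag{5.1}$$

If not, curve selection gives an arc $(x(r),\delta(r))\to(z,0)$ with $z\in Z$, $\delta(r)>0$ and $0\ne x(r)\in S(f_{\delta(r)},C)$. Stationarity gives $\langle Qx+\delta x,x'\rangle=0$. Hence, for small $r$,

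$$\frac{d}{dr}f_{\delta(r)}(x(r))=\tfrac12\delta'(r)|x(r)|^2>0.$$

The value $f_{\delta(r)}(x(r))$ tends to zero as $r\to0$, so it is positive for small $r>0$. But testing stationarity against $0\in C$ gives $f_\delta(x)\le0$. This proves (5.1).

*Case 1: $Z$ meets $\operatorname{int}C$.* Place the origin at an interior point of $C$ belonging to $Z$. For $x\in Z$ and $z\in C$ we have $\langle Qx,z\rangle\ge\langle Qx,x\rangle=0$, so $Qx=0$. Thus every point of $Z$ can serve as the origin in (5.1), and (ii) follows.

Stationary solutions are the zeros of $x\mapsto x-\Pi_C(x-\nabla f(x))$, where $\Pi_C$ is the metric projection. Under a perturbation these maps converge locally uniformly. By (5.1), with the origin interior, their Brouwer degree on a small neighbourhood of $Z$ is eventually $\operatorname{sign}\det(Q+\delta I)\ne0$. So $Z$ is essential.

*Case 2: $Z\subset\partial C$ has a frame.* Then $t=F(e,\cdot)\ge0$ on $K$. Take $\tilde F=F-\delta|y|^2$, so that $\tilde t=t$. Let $t_p$ be the $t$-coordinate of $X(p,0)$. For the original field,

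$$2g_p=t_p^2+\delta|y^1_p|^2\ge\mu\delta\quad\text{on }\Omega,$$

with $\mu>0$ independent of $\delta$. Also $X_p=X(p,0)+O(\sqrt\delta)$. For $X\in K$,

$$\nu_p(X)=dE_p(X(p,0))X+\big(\sqrt{2g_p}-t_p\big)t-\delta\langle y_p^1,y\rangle\ge-O(\delta)|X|,$$

whereas $\nu_p(e)\ge\sqrt{\mu\delta}$. Hence $\nu_p(X)/\|\nu_p\|\ge-O(\sqrt\delta)|X|$ on $K$.

Sufficiently close fields from Proposition 3.3 satisfy bounds of the same form. For them put

$$\tilde C=\{x:\ \operatorname{dist}(x,C)\le\delta^{1/3},\ \ \nu_p(x,1)\ge0\ \ \forall p\in\Omega\}.$$

For small $\delta$, condition (3.3) holds and $\tilde C$ contains any given compact subset of $\operatorname{int}C$. So $\tilde C\to C$.

Now apply Remark 3.4. If the block is a product, the choice $O=\emptyset$ shows that $Z$ is not essential. Lemma 4.1 gives the converse. Taking for $O$ a small neighbourhood of an arbitrary point of $Z'$ proves (ii).

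*Case 3: $Z\subset\partial C$ has no frame.* We show that $Z$ is not essential.

Let $P$ be the orthogonal projection onto the range of $Q$. For objectives depending only on $Px$, a point $x\in C$ is stationary on $C$ exactly when $Px$ is stationary on $PC$. Moreover, $0$ is a boundary point of $PC$ in the range of $Q$, since otherwise $C\cap\ker Q\subset Z$ would meet $\operatorname{int}C$. Replacing $C$ by $PC$, we may assume that $Q$ is nonsingular and $0\in\partial C$. The absence of a frame is preserved, and the proof of (5.1) applies to the projected problem.

Fix $z\in\operatorname{int}C$. The set

$$\mathcal N=\{\nu:\ \langle\nu,z\rangle=1,\ \ \langle\nu,x\rangle\ge0\ \ \forall x\in C\}$$

is nonempty, compact and convex. Since there is no frame, $\nu^TQ^{-1}\nu\le0$ on $\mathcal N$. For small $\delta>0$ we have $(Q+\delta I)^{-1}\prec Q^{-1}$. So the maximum of $\nu^T(Q+\delta I)^{-1}\nu$ on $\mathcal N$ is negative.

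Let $\nu_0$ attain this maximum, and put $w=-(Q+\delta I)^{-1}\nu_0$. The first-order condition gives

$$\langle w,\nu\rangle\ge\langle w,\nu_0\rangle>0\qquad(\nu\in\mathcal N).$$

By separation, a positive multiple of $w$ lies in $\operatorname{int}C$. Thus $w$ is a feasible direction at every point of $C$ near $0$. For $x\in C$ and $\varepsilon>0$,

$$\langle\nabla f_\delta(x)-\varepsilon w,\,w\rangle=-\langle\nu_0,x\rangle-\varepsilon|w|^2<0.$$

Hence $f_\delta-\varepsilon\langle w,\cdot\rangle$ has no stationary solution in a neighbourhood of $0$ that does not depend on $\varepsilon$. By (5.1) and (2.1), it has none in $\overline V$ for small $\varepsilon$. Letting $\delta$ and $\varepsilon$ tend to zero completes the proof. □

We call $S$ *continuous* at $(f,C)$ if $S(f_j,C_j)\to S(f,C)$ for every perturbation. By (2.1) and compactness, this holds exactly when every stationary solution is essential as a one-point set. Theorem 5.1 therefore gives the following criterion.

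**Corollary 5.2.** *Let $f$ be quadratic and let $C$ be a semialgebraic convex body. A nonisolated stationary solution is never essential. The map $S$ is continuous at $(f,C)$ if and only if $S(f,C)$ is finite and each of its points on $\partial C$ has a frame and a block that is not a product.*

**Remark 5.3.** For an ETRS satisfying Slater's condition, convergence of $(D,\alpha,A,b)$ implies Hausdorff convergence of the feasible sets. So the condition of Corollary 5.2 implies lower semicontinuity in the sense of [15].

The bound $2^m$ on the number of stationary solutions stated in [15, Theorem 5.4] needs correction. For $f=-x^2/2$ with constraints $x^2\le1$ and $x\le2$, we have $m=1$ and three essential stationary solutions, namely $-1$, $0$ and $1$.

## 6 Conclusions

We considered a quadratic objective on a semialgebraic convex body, under perturbations of the coefficients and convex Hausdorff perturbations of the body. When the gradient does not vanish on the boundary, Theorem 4.2 describes all limit sets and all essential sets. The only restrictions on a limit set are that it consists of stationary solutions and meets each essential component. Without the gradient assumption, Theorem 5.1 and Corollary 5.2 characterize the essential components and continuity. The criteria are exact in every dimension, and under (A) they reduce to homotopy and torsion conditions unless the block has dimension four or five. The constructions add inequalities, so they do not describe the limit sets available when $m$ is fixed.
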